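# A Short Proof of the Regret Bound for Optimistic Rare-Switching Actor-Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Fan and Wei (2025) introduced NORA, an actor-critic algorithm for reinforcement learning (RL) with general function approximation. Their main theorem gives it $\sqrt T$ regret and $1/\epsilon^2$ sample complexity. We give a short, self-contained proof of their bound, with the same dependence on every parameter, logarithms included. Between critic updates the actor is a softmax of a fixed function at decreasing temperature. One entropy inequality therefore replaces the whole mirror descent analysis, and optimism is needed only at the initial state.

The proof covers every learning rate. It yields the published bound whenever the rate is at least $\log T$ times the published one, and loses one factor of $\log T$ at the published rate. A two-step example shows that this correction is necessary.

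## 1 Introduction

An actor-critic method that has to explore faces two coupled problems. The critic must be optimistic enough to drive exploration, and the actor must keep up with it. For linear MDPs, Sherman et al. (2024) and Cassel and Rosenberg (2024) obtained $\sqrt T$ regret, and Lin et al. (2026) reached $1/\epsilon^2$ sample complexity with a parametric actor. For general function classes, Liu et al. (2023) needed $1/\epsilon^3$ samples.

Tan et al. (2025) addressed the general case with NORA. Its critic estimates $Q^*$ optimistically and is rarely replaced. Its actor runs multiplicative weights and restarts at each replacement. Their main result (Theorem 2 of the arXiv version) is the high-probability bound

$$
\mathrm{Reg}(T)=O\Big(\sqrt{dH^5T\log T\log|\mathcal A|}+dH^3\log T+\sqrt{\beta H^4T\,\mathsf{SEC}}\Big). \tag{1}
$$

Here $d$ is a Bellman eluder dimension, $\mathsf{SEC}$ is the sequential extrapolation coefficient, and $\beta$ is of the order of a log-covering number. Their proof is the only one we know of. It uses about a dozen lemmas and treats the actor as an online learner facing arbitrary losses. Yet this actor sees the same critic again and again.

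> *Does the analysis of NORA need online learning at all?*

### 1.1 This paper

It does not. In the $j$-th episode after a restart, the actor is within $(2H+\log|\mathcal A|/\eta)/j$ of greedy **at every state**, where $\eta$ is the learning rate. So the regret is that of a greedy optimistic algorithm, plus one harmonic sum per critic. The complete proof is Section 3.2 and Appendix A. Its only probabilistic inputs are Hoeffding's lemma and Markov's inequality.

| Step | Tan et al. (2025) | This paper |
|---|---|---|
| Decomposition | Four terms, under $\pi^*$ and $\pi^{(t)}$ | Two terms, under $\pi^{(t)}$ |
| Actor | Two mirror descent arguments | Entropy is at most $\log\lvert\mathcal A\rvert$ |
| Optimism | At every state, action and step | At the initial state |
| Concentration | Three Freedman-type lemmas | One lemma |
| Number of switches | Uses an imported eluder lemma | Direct pigeonhole count |

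The published statement needs one correction. Its learning rate is $\Theta(\eta_0)$, where

$$
\eta_0=\sqrt{\frac{d\log T\log|\mathcal A|}{HT}}.
$$

We prove (1) for all $\eta=\Omega(\eta_0\log T)$. At $\eta=\Theta(\eta_0)$ we prove it with the first term multiplied by $\log T$. No proof can do better, since (1) with an absolute constant is false at that rate (Proposition 1). Appendix B contains this example and two others that settle how the pseudocode should be read. None of them is used in the proof.

**Notation.** Logarithms are natural, and $O,\Omega,\Theta$ hide absolute constants unless stated otherwise. We take $T\ge3$ and $2\le|\mathcal A|<\infty$.

## 2 Problem setting

**Markov decision processes.** An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $\mathbb P_h$, rewards $r_h(s,a)\in[0,1]$ and initial state $s_1$. We write $V^\pi$ for the value of a policy $\pi$, and $V^*,Q^*$ for the optimal values. Under $\mathbb E_\pi$, a function with index $h$ is evaluated at the pair $(s_h,a_h)$ visited by $\pi$. In episode $t$ the learner plays $\pi^{(t)}$ and visits the pairs $x_h^{(t)}=(s_h^{(t)},a_h^{(t)})$. Its regret is

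$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(V_1^*(s_1)-V_1^{\pi^{(t)}}(s_1)\big).
$$

**RL with function approximation.** Let $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal G=\prod_h\mathcal G_h$, where $\mathcal F_h$ and $\mathcal G_h$ are classes of functions $\mathcal S\times\mathcal A\to[0,H]$. For $f\in\mathcal F$, set $f_{H+1}=0$ and

$$
V_h^f(s)=\max_af_h(s,a),\qquad 
\mathcal T_hf_{h+1}(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}V^f_{h+1}(s').
$$

The *Bellman residual* and the *gap* of $f$ are

$$
\rho_h^f=f_h-\mathcal T_hf_{h+1},\qquad \Delta_h^f(s,a)=V_h^f(s)-f_h(s,a).
$$

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 2 (Generalized completeness).** $\mathcal T_hf_{h+1}\in\mathcal G_h$ for all $f\in\mathcal F$ and all $h$.

In particular $|\rho_h^f|\le H$. Let $\mathcal N$ be the sup-norm covering number of $\mathcal F\cup\mathcal G$ at radius $1/T$.

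**Measures of complexity.** The next assumption bounds the Dirac-type Bellman eluder dimension of Jin et al. (2021) at scale $1/\sqrt T$.

**Assumption 3 (Bellman eluder dimension).** There is $d\ge1$ with the following property for every $h$ and every $u\ge1/T$. If $x_1,\dots,x_n$ are state-action pairs, and for each $k\le n$ some $f\in\mathcal F$ satisfies

$$
\sum_{i<k}\rho_h^f(x_i)^2\le u<\rho_h^f(x_k)^2,
$$

then $n\le d$.

**Definition 1 (Xie et al., 2023).** The sequential extrapolation coefficient is

$$
\mathsf{SEC}=\max_h\ \sup_{f^1,\dots,f^T\in\mathcal F}\ \sup_{\pi^1,\dots,\pi^T}\ \sum_{t=1}^T\frac{\big(\mathbb E_{\pi^t}[\rho_h^{f^t}]\big)^2}{H^2\vee\sum_{i<t}\mathbb E_{\pi^i}[(\rho_h^{f^t})^2]}.
$$

## 3 Optimistic actor-critics – Without mirror descent

### 3.1 The algorithm

Define the temporal difference loss after $t$ episodes, and its excess, by

$$
\mathcal L_h^{(t)}(g,f_{h+1})=\sum_{i\le t}\Big(g(x_h^{(i)})-r_h(x_h^{(i)})-V^f_{h+1}(s^{(i)}_{h+1})\Big)^2,
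$$

$$
\mathcal E_h^{(t)}(f)=\mathcal L_h^{(t)}(f_h,f_{h+1})-\inf_{g\in\mathcal G_h}\mathcal L_h^{(t)}(g,f_{h+1}).
$$

Put $B=H^2\beta$. The confidence set is $\mathcal F^{(t)}=\{f\in\mathcal F:\mathcal E_h^{(t)}(f)\le B\text{ for all }h\}$, so $\mathcal F^{(0)}=\mathcal F$.

> **Algorithm 1: NORA (Tan et al., 2025).**
> Let $\pi^{(1)}$ be uniform, and let $f^{(1)}$ maximize $V_1^f(s_1)$ over $\mathcal F$. For $t=1,\dots,T$:
>
> 1. Play $\pi^{(t)}$ for one episode.
> 2. If $\mathcal E_h^{(t)}(f^{(t)})\ge5B$ for some $h$, *switch*: let $f^{(t+1)}$ maximize $V_1^f(s_1)$ over $\mathcal F^{(t)}$, and let $\bar\pi$ be uniform.
> 3. Otherwise let $f^{(t+1)}=f^{(t)}$ and $\bar\pi=\pi^{(t)}$.
> 4. Set $\pi_h^{(t+1)}(a|s)\propto\bar\pi_h(a|s)\exp\big(\eta f_h^{(t)}(s,a)\big)$.

As in the original, maximizers are assumed to exist. Ties are broken arbitrarily, and the old critic is kept if $\mathcal F^{(t)}$ is empty. This formulation is more general than the published one in two ways.

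**Choice of critic.** Tan et al. ask for a critic that is maximal at all $(s,a,h)$ at once, and their proof uses that it belongs to the confidence set. Any such critic is a valid choice above. A pointwise supremum lying outside the confidence set can cause linear regret (Proposition 2).

**The inner infimum.** Their pseudocode takes it over $\mathcal F_h$, and their proof uses $\mathcal T_hf_{h+1}\in\mathcal F_h$. This is the case $\mathcal G=\mathcal F$. An infimum over a class that misses the Bellman backups can also cause linear regret (Proposition 3).

The switches divide the $T$ episodes into $K$ *epochs*, and the critic is constant on each. Let $j_t\ge1$ be the position of episode $t$ in its epoch. Write $\rho_h^{(t)}$ and $\Delta_h^{(t)}$ for the residual and gap of $f^{(t)}$.

### 3.2 Regret bound for NORA

**Theorem 1.** *Let Assumptions 1–3 hold and let $\beta\ge64\log(3HT\mathcal N^2/\delta)$. For any $\eta>0$, with probability at least $1-\delta$,*

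$$
\mathrm{Reg}(T)\le\frac{20\,dH^2\log^2T\,\log|\mathcal A|}{\eta}+13\sqrt{dH^5T\log T}+\sqrt{17\beta H^4T\,\mathsf{SEC}}. \tag{2}
$$

*In particular, (1) holds for every $\eta=\Omega(\eta_0\log T)$. The uniform mixture of $\pi^{(1)},\dots,\pi^{(T)}$ is then $\epsilon$-optimal once, for a large enough constant $C$,*

$$
T\ge C\big(dH^5\log T\log|\mathcal A|+\beta H^4\,\mathsf{SEC}\big)/\epsilon^2 .
$$

*Proof.* Work on the event of Lemma 3. By Corollary 1(i), $V_1^*(s_1)\le V_1^{f^{(t)}}(s_1)$ for every $t$. Lemma 1 then gives

$$
\mathrm{Reg}(T)\le\underbrace{\sum_{h,t}\mathbb E_{\pi^{(t)}}[\rho_h^{(t)}]}_{\text{critic: Bellman error}}+\underbrace{\sum_{h,t}\mathbb E_{\pi^{(t)}}[\Delta_h^{(t)}]}_{\text{actor: distance from greedy}}.
$$

*The critic.* By Corollary 1(ii), every denominator in Definition 1 is at most $17B$ along the run. Cauchy–Schwarz gives $\sum_t\mathbb E_{\pi^{(t)}}[\rho_h^{(t)}]\le\sqrt{17BT\,\mathsf{SEC}}$ for each $h$. Summing over $h$ gives the last term of (2).

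*The actor.* By Lemma 2, the second sum is at most $(H\log|\mathcal A|/\eta+2H^2)\sum_t1/j_t$. An epoch of length $n$ contributes at most $\min\{2\log T,2\sqrt n\}$ to $\sum_t1/j_t$, so

$$
\sum_t\frac1{j_t}\le\min\big\{2K\log T,\ 2\sqrt{KT}\big\}.
$$

The second sum is therefore at most $2KH\log T\log|\mathcal A|/\eta+4H^2\sqrt{KT}$. Lemma 4 gives $K\le10dH\log T$, which proves (2).

At $\eta=\eta_0\log T$, the first term of (2) equals $20\sqrt{dH^5T\log T\log|\mathcal A|}$, and (1) follows. The mixture has suboptimality $\mathrm{Reg}(T)/T$, which gives the last claim. ∎

**Quality of the regret bound.** The condition on $\beta$ is met by the published choice $\Theta(\log(HT^2\mathcal N/\delta))$. The term $dH^3\log T$ in (1) is not needed. Unlike a mirror descent bound, (2) has no term that grows with $\eta$, so a large enough learning rate removes the explicit dependence on $|\mathcal A|$. Proposition 1 gives an instance on which the first term of (2) is attained up to a constant.

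**Comparison with prior work.** The algorithm and the bound (1) are due to Tan et al. (2025). Our ingredients also have earlier sources.

- The confidence sets and optimism at the initial state come from GOLF (Jin et al., 2021).
- The Cauchy–Schwarz step is from Xie et al. (2023).
- Lemma 1 is the identity of Jiang et al. (2017) with a non-greedy policy. It is a form of the value difference lemma of Cai et al. (2020) and Efroni et al. (2020).
- The inequality behind Lemma 2 is standard in entropy-regularized RL (e.g., Cen et al., 2022).
- The switching rule, and the idea of charging switches to squared residuals, are from Xiong et al. (2023).
- The exponential moment argument in Lemma 3 and the pigeonhole argument in Lemma 4 follow Russo and Van Roy (2013).

What is new is the state-by-state treatment of NORA's actor, the shorter proof that results, and the counterexamples.

## 4 Conclusions and future work

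NORA can be analyzed as a rarely switching version of GOLF whose greedy policy is replaced by an annealed softmax. The analysis depends on the critic targeting $Q^*$ and staying fixed between restarts. It leaves open whether a critic that evaluates the current policy can achieve the same guarantee with general function approximation.

## Appendix A. Proofs for Theorem 1

### A.1 Regret decomposition

**Lemma 1.** *For every $f\in\mathcal F$ and every policy $\pi$,*

$$
V_1^f(s_1)-V_1^\pi(s_1)=\sum_{h=1}^H\mathbb E_\pi[\rho_h^f+\Delta_h^f].
$$

*Proof.* The $h$-th summand equals $\mathbb E_\pi[V_h^f(s_h)-V_{h+1}^f(s_{h+1})-r_h]$. Sum over $h$. ∎

### A.2 Bounding the tracking error

**Lemma 2.** *For all $t$, $h$ and $s$,*

$$
\sum_a\pi_h^{(t)}(a|s)\,\Delta_h^{(t)}(s,a)\le\frac{2H+\log|\mathcal A|/\eta}{j_t}.
$$

*Proof.* Write $j=j_t$, $p=\pi_h^{(t)}(\cdot|s)$ and $q=f_h^{(t)}(s,\cdot)$. Let $q'$ be the corresponding vector for the previous epoch's critic, with $q'=0$ in the first epoch. Then $p\propto\exp(w)$ with $w=\eta q'+\eta(j-1)q$, and

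$$
\max_aw(a)\le\log\sum_ae^{w(a)}=\langle p,w\rangle+\sum_ap(a)\log\frac1{p(a)}\le\langle p,w\rangle+\log|\mathcal A|.
$$

Since $\|w-\eta jq\|_\infty\le\eta H$, this gives $\eta j\,(\max_aq(a)-\langle p,q\rangle)\le\log|\mathcal A|+2\eta H$. ∎

### A.3 Concentration and optimism

Let $S_h^{(t)}(f)=\sum_{i\le t}\rho_h^f(x_h^{(i)})^2$.

**Lemma 3.** *With probability at least $1-\delta$, for all $0\le t\le T$, all $h$ and all $f\in\mathcal F$,*

$$
\big|\mathcal E_h^{(t)}(f)-S_h^{(t)}(f)\big|\le\tfrac14S_h^{(t)}(f)+\tfrac12B, \tag{3}
$$

$$
\sum_{i\le t}\mathbb E_{\pi^{(i)}}[(\rho_h^f)^2]\le2S_h^{(t)}(f)+B. \tag{4}
$$

*Proof.* The case $t=0$ is trivial. Fix $t\ge1$, $h$, and two $[0,H]$-valued functions $g$ and $f_{h+1}$. Write

$$
x_i=x_h^{(i)},\qquad \rho=g-\mathcal T_hf_{h+1},\qquad \xi_i=r_h(x_i)+V^f_{h+1}(s_{h+1}^{(i)})-\mathcal T_hf_{h+1}(x_i).
$$

Then $|\rho|\le2H$. Given $x_i$ and the earlier episodes, $\xi_i$ has mean zero and lies in an interval of length $H$. By Hoeffding's lemma, the conditional mean of $e^{\lambda\xi_i}$ is at most $e^{\lambda^2H^2/8}$. Also, any $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le1-\mathbb EZ/2\le e^{-\mathbb EZ/2}$.

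Take $\lambda=\pm\rho(x_i)/H^2$ and $Z=\rho(x_i)^2/(4H^2)$. Each of the three variables

$$
Y_i=\frac{\pm8\rho(x_i)\xi_i-\rho(x_i)^2}{8H^2},\qquad Y_i=\frac{\mathbb E_{\pi^{(i)}}[\rho(s_h,a_h)^2]-2\rho(x_i)^2}{8H^2}
$$

then satisfies $\mathbb E[e^{Y_i}\mid\text{earlier episodes}]\le1$. By Markov's inequality, $\sum_{i\le t}Y_i\le\iota$ except with probability $e^{-\iota}$.

Set $\iota=\log(3HT\mathcal N^2/\delta)\ge1$. Take a union bound over the three variables, over $t$ and $h$, and over $1/T$-nets for $g\in\mathcal F_h\cup\mathcal G_h$ and for $f_{h+1}$. Passing from a net point to a nearby function changes $\rho$ and $\xi_i$ by at most $2/T$. It therefore changes $\rho(x_i)\xi_i$ by at most $6H/T$, and $\rho^2$ by at most $8H/T$. We have $2H^2\iota+14H\le B/4$ and $8H^2\iota+24H\le B$. So with probability at least $1-\delta$ we obtain (4), together with

$$
2\Big|\sum_{i\le t}\rho(x_i)\xi_i\Big|\le\frac14\sum_{i\le t}\rho(x_i)^2+\frac B4\qquad\text{for all }t,\ h,\ f\in\mathcal F,\ g\in\mathcal F_h\cup\mathcal G_h. \tag{5}
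$$

Now expand the square:

$$
D(g):=\mathcal L_h^{(t)}(g,f_{h+1})-\sum_{i\le t}\xi_i^2=\sum_{i\le t}\rho(x_i)^2-2\sum_{i\le t}\rho(x_i)\xi_i .
$$

By (5), $D(f_h)$ is within $S_h^{(t)}(f)/4+B/4$ of $S_h^{(t)}(f)$. Moreover $\inf_{\mathcal G_h}D\in[-B/4,0]$, by (5) and because $D$ vanishes at $\mathcal T_hf_{h+1}\in\mathcal G_h$. Since $\mathcal E_h^{(t)}(f)=D(f_h)-\inf_{\mathcal G_h}D$, this proves (3). ∎

**Corollary 1.** *On the event of Lemma 3, the following hold.*

*(i) $V_1^{f^{(t)}}(s_1)\ge V_1^*(s_1)$ for all $t$.*

*(ii) $S_h^{(t-1)}(f^{(t)})\le8B$ and $\sum_{i<t}\mathbb E_{\pi^{(i)}}[(\rho_h^{(t)})^2]\le17B$ for all $t$ and $h$.*

*(iii) Every epoch $I$ that ends in a switch has $\sum_h\sum_{t\in I}\rho_h^{(t)}(x_h^{(t)})^2\ge B$.*

*Proof.* (i) The residuals of $Q^*$ vanish, so by (3) it lies in every confidence set.

(ii) The critic $f^{(t)}$ has either just been chosen from $\mathcal F^{(t-1)}$ or just passed the test. In both cases $\mathcal E_h^{(t-1)}(f^{(t)})\le5B$. Apply (3), then (4).

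(iii) Just before the epoch, its critic has $\mathcal E_h\le B$ for every $h$, so $S_h\le2B$ by (3). At the end it has $\mathcal E_h\ge5B$ for some $h$, so $S_h\ge3B$ by (3). Subtract. ∎

### A.4 Bounding the number of switches

**Lemma 4.** *On the event of Lemma 3, $K\le10dH\log T$.*

*Proof.* Fix $h$, and write $\rho_t=\rho_h^{(t)}$ and $x_t=x_h^{(t)}$. Let $N(u)$ be the number of episodes with $\rho_t(x_t)^2>u$.

For $u\in[H^2/T,H^2]$, place these episodes one at a time, in order, into $\lceil8B/u\rceil$ bins. When $t$ arrives, $\sum_{i<t}\rho_t(x_i)^2\le8B$ by Corollary 1(ii). Hence some bin has $\sum_{i\in\text{bin}}\rho_t(x_i)^2\le u$, and we put $t$ there. By Assumption 3, each bin receives at most $d$ episodes. Since $u\le B$, we get $N(u)\le9dB/u$. Therefore

$$
\sum_{t=1}^T\rho_t(x_t)^2=\int_0^{H^2}N(u)\,\mathrm du\le H^2+9dB\log T .
$$

Sum over $h$ and apply Corollary 1(iii) to the first $K-1$ epochs. This gives $K\le1+H/\beta+9dH\log T$, which is at most $10dH\log T$ because $\beta\ge64$ and $T\ge3$. ∎

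This completes the proof of Theorem 1.

## Appendix B. What if we follow the published pseudocode literally?

In the three examples, $\delta$ is fixed, $T\to\infty$, and $\mathcal N$ is at most polynomial in $T$. Thus $\beta=\Theta(\log T)$.

### B.1 Can we keep the learning rate?

The lemma "Greedy Policy Tracking Error" of Tan et al. (2025) telescopes differences of KL divergences under the state distribution of $\pi^{(t)}$. That distribution changes with $t$, so the sum does not telescope. In the following example, the actor keeps moving to states where it has not yet converged.

**Proposition 1.** *There are instances with $H=2$, $|\mathcal A|=\lceil T^{1/4}\rceil$, $\mathcal G=\mathcal F$, $d=1$ and $\mathsf{SEC}=O(\log T)$, in which every confidence set has a pointwise greatest element, and*

$$
\mathrm{Reg}(T)=\Omega(\log^3T/\eta)\qquad\text{for all }\eta\in[T^{-1/2},1].
$$

On these instances (1) is $O(\sqrt T\log T)$, and $\eta_0=\Theta(\log T/\sqrt T)$. The published rate thus gives regret $\Omega(\sqrt T\log^2T)$. Within this range of rates, (1) requires $\eta=\Omega(\eta_0\log T)$.

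*Proof.* Let $\mathcal A=\{0,\dots,A-1\}$, $L=\log A$ and $y_a=a/(2A)$. At step 1, action $a$ pays $\frac12-y_a/L$ and leads to state $a$. In state $a$, action $0$ pays $\frac12$ and every other action pays $\frac12-y_a$. Let

$$
\mathcal F_1=\{Q_1^*+c:c\in[0,1]\},\qquad\mathcal F_2=\{Q_2^*\}.
$$

Assumptions 1 and 2 hold. All residuals are constant functions, so $d=1$ and $\mathsf{SEC}\le1+\sum_{t=2}^T1/(t-1)$.

Here $\mathcal E_1^{(t)}(f)=tc^2$ and $\mathcal E_2^{(t)}(f)=0$. The first critic has $c=1$, and a switch at time $t$ selects $c=\sqrt{B/t}$. So the switches occur exactly at the times $5^k\lceil5B\rceil$, $k\ge0$. Constants do not affect a softmax. Hence, in the $j$-th episode of every epoch after the first, the policy is proportional to $\exp(\lambda Q^*)$ with $\lambda=\eta j$.

Suppose $4L\le\lambda\le AL$, and put $m=2AL/\lambda\in[2,A/2]$. The first action is drawn with weights $e^{-a/m}$, whose sum is at most $1+m\le3m/2$. At least $m/4$ integers lie in $[m/2,m]$, so the first action falls in this interval with probability at least $1/(6e)$.

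For such $a$ we have $L/2\le\lambda y_a\le L$. In state $a$, each of the $A-1$ suboptimal actions then has at least $1/A$ times the weight of action $0$. One of them is played with probability at least $1/3$, at cost $y_a\ge L/(2\lambda)$. The regret of this episode is thus at least $L/(100\eta j)$.

Summing over $4L/\eta\le j\le AL/\eta$ shows that every epoch of length at least $AL/\eta$ costs $\Omega(L^2/\eta)$. Since $AL/\eta=O(T^{3/4}\log T)$, there are $\Omega(\log T)$ such epochs. Finally, $L=\Theta(\log T)$. ∎

**Remark.** If the constant in (1) may depend on $H$ and $|\mathcal A|$, then (1) does hold at $\eta=\Theta(\eta_0)$. The formula for $p$ in Lemma 2 gives

$$
\pi_h^{(t)}(a|s)\le\exp\big(2\eta H-\eta j_t\Delta_h^{(t)}(s,a)\big).
$$

Let $\Gamma=\sum_h\Delta_h^{(t)}(s_h,a_h)$. The trajectory law of $\pi^{(t)}$ has density at most $(|\mathcal A|e^{2\eta H})^He^{-\eta j_t\Gamma}$ with respect to that of the uniform policy. Since $\sum_{j\ge1}\Gamma e^{-\eta j\Gamma}\le1/\eta$, the actor's term in Section 3.2 is at most $K(|\mathcal A|e^{2\eta H})^H/\eta$. When $d\log T\le T$, this is $O_{H,|\mathcal A|}(\sqrt{dT\log T})$. Otherwise (1) is trivial.

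### B.2 Can the critic leave the confidence set?

The remaining two examples have at most six state-action pairs per step. No pair can repeat in Assumption 3, so $d\le6$. Let $p_t$ be the law of $(s_h,a_h)$ under $\pi^t$. By Jensen's inequality, the $t$-th term in Definition 1 is at most $\sum_xp_t(x)/(1\vee\sum_{i<t}p_i(x))$, so $\mathsf{SEC}=O(\log T)$. In both examples, (1) is therefore $o(T)$.

**Proposition 2.** *Suppose the critic is taken to be the pointwise supremum of the confidence set, and $\eta\le T^{-1/4}$. There is a six-armed bandit on which $\mathrm{Reg}(T)=\Omega(T)$ with probability $1-o(1)$.*

*Proof.* Let $H=1$ and $\mathcal F=\mathcal G=[0,1]^6$. Arm $0$ pays $1$, and arms $1,\dots,5$ pay $0$. Let $n_a(t)$ count the pulls of arm $a$. A switch at time $t$ produces $f(0)=1$ and $f(a)^2=\min\{1,B/n_a(t)\}$ for $a\ge1$. The excess loss of this critic at time $t'$ is $\sum_{a\ge1}n_a(t')f(a)^2$.

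Let $\tau=\lfloor T^{1/8}\rfloor$. Up to time $\tau^2$, every arm has probability at least $1/(6e)$. So with probability $1-o(1)$, all counts are at least $B$ at time $\tau$ and at least $\tau$ at time $\tau^2$. A critic chosen before time $\tau$ has $f(a)^2\ge B/\tau$, so a switch occurs in $[\tau,\tau^2]$.

From then on, each new critic already has excess loss $5B$ when it is chosen. The actor restarts after every episode, and every arm keeps probability at least $1/(6e)$. ∎

### B.3 Can the inner class miss the backups?

**Proposition 3.** *Suppose the infimum in $\mathcal E_h^{(t)}$ is taken over $\mathcal F_h$, which need not contain the backups. There is a realizable instance with $H=\lceil\log_2T\rceil$ on which $\mathrm{Reg}(T)\ge T/4$ for every $\eta>0$.*

*Proof.* There are two actions. At step 1, the good action pays $\frac12$ and the bad action pays $0$. Later states record this first choice, and there are no further rewards. Let $\chi$ indicate that the first action was bad, and set $\mathcal F_h=\{Q_h^*,\ Q_h^*+2^{1-h}\chi\}$.

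Take as the first critic the pointwise greatest element $f$. For $h<H$, the two members of $\mathcal F_h$ have temporal difference errors $\pm2^{-h}\chi$ against $f_{h+1}$, so the excess loss is zero. At $h=H$ it is at most $4^{1-H}T<5B$. No switch ever occurs. Since $f_1$ values the bad action at $1$ and the good action at $\frac12$, the bad action always has probability at least $\frac12$. ∎
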